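\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nash}{\textnormal{\textsc{Nash}}}
\newcommand{\LocalOpt}{\textnormal{\textsc{LocalOpt}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Sharp Complexity Threshold for Approximate Equilibria\\ of Capacitated Asymmetric Network Design Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a capacitated cost-sharing connection game, each of $n$ agents chooses a path in a directed graph, and the users of an edge split its cost, possibly with an overhead. Pure Nash equilibria exist whenever the game is feasible, and earlier work has bounded their efficiency. We ask whether even an approximately stable network can be found. A $\rho$-equilibrium is a feasible profile in which no agent can reduce its cost by a factor greater than $\rho$. Some feasible profile is given as part of the input.

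Suppose that capacities are at most $C$ and that each of $x$ users of an edge pays a fraction $g(x)$ of its cost, where $g$ is non-increasing, $g(1)=1$ and $g(x)\ge 1/x$. For fixed $g$, $C$ and $\rho\ge1$, we show that finding a $\rho$-equilibrium takes polynomial time if $\rho>1/g(C)$ and is PLS-complete if $\rho<1/g(C)$. The hardness holds on acyclic graphs with two source-sink pairs. For equal division, the threshold is exactly the capacity $C$. With unrestricted capacities and any fixed $0<\eps<1$, equal division is PLS-complete for $\rho=n^{1-\eps}$ and tractable for $\rho=\max\{2,\eps n\}$. General overheads make even $\rho=n-n^{\eps}$ PLS-complete, while $\rho=n+1$ is tractable.

With a single source-sink pair, $1/g(C)$ remains the threshold between polynomial and exponential convergence of the improvement dynamics. A centralized algorithm, however, goes below it for equal division with $C\ge3$, and achieves $\rho=O(C/\log C)$.
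\end{abstract}

\section{Introduction}\label{sec:intro}

Capacitated cost-sharing connection games describe selfish agents who build a network together. Every agent needs a path from its source to its sink. An edge can serve only a limited number of agents, and those who use it pay equal shares. Feldman and Ron~\cite{FR} introduced these games for the \emph{ordinary} cost-sharing function, under which each of $x$ users of an edge of cost $p_e$ pays $p_e/x$. Hanaka, Hirose and Ono~\cite{HHO} observed that sharing usually causes overhead. They allow any non-increasing share $f_e(x)$ with $f_e(1)=p_e$ and $f_e(x)\ge p_e/x$.

These studies bound the price of anarchy and the price of stability. The upper bounds on the price of stability in~\cite{HHO} come from letting agents deviate until nobody wants to. Such bounds are informative about actual networks only if a stable profile can be reached by the agents or found by a designer. Exact equilibria are hard to compute even without capacities~\cite{Syr}. One may still hope that the difficulty disappears when agents ignore small gains.

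In this paper, we determine how large the ignored gains have to be. Call a feasible profile a \emph{$\rho$-equilibrium} if no agent can reduce its cost by a factor greater than $\rho$. Let $\lambda$ be the largest discount that sharing can give, that is, the largest ratio between the cost of an edge and the share on that edge when it is full. If $\rho>\lambda$, then sharing can be ignored, and a $\rho$-equilibrium is easy to find from any feasible profile. Our main result is that this trivial guarantee is the best possible for every fixed sharing rule and capacity bound, unless all problems in PLS are solvable in polynomial time. Thus capacity and overhead affect the threshold only through the number $\lambda$.

\begin{table}[t]
\centering
\caption{Finding a $\rho$-equilibrium of an asymmetric game on a directed graph, given a feasible profile. In the first three rows $\rho\ge1$ is a constant. The parameters $g$, $C$ and $\theta,\eps\in(0,1)$ are fixed.}
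\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.25}
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Share $f_e(x)$ & Capacities & PLS-complete & Polynomial & \\ \hline\hline
$p_e\,g(x)$ & $\le C$ & $\rho<1/g(C)$ & $\rho>1/g(C)$ & Thm.~\ref{thm:main}\\ \hline
$p_e/x$ & $\le C$ & $\rho<C$ & $\rho>C$ & Thm.~\ref{thm:main}\\ \hline
$p_e(\theta+(1-\theta)/x)$ & any & $\rho<1/\theta$ & $\rho\ge1/\theta$ & Cor.~\ref{cor:overhead}\\ \hline
$p_e/x$ & any & $\rho=n^{1-\eps}$ & $\rho=\max\{2,\eps n\}$ & Thm.~\ref{thm:ordinary}\\ \hline
generalized & any & $\rho=n-n^{\eps}$ & $\rho=n+1$ & Thm.~\ref{thm:general}\\ \hline
\end{tabular}
\end{table}

\subsection{Our contribution}

All graphs are directed, and a feasible profile is part of the input. Table~\ref{tab:summary} summarizes the results for asymmetric games.

We first fix a sharing rule $f_e(x)=p_eg(x)$ and a capacity bound $C$. For every constant $\rho>1/g(C)$, every sequence of improvements by a factor greater than $\rho$ has polynomial length. For every constant $1\le\rho<1/g(C)$, finding a $\rho$-equilibrium by any method is PLS-complete, even on directed acyclic graphs (DAGs) with two source-sink pairs (Theorem~\ref{thm:main}).

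The difficulty is that the reduction cannot lose any constant factor. It drives agents with the full discount, which arises when $C-1$ other agents arrive on an empty edge. All logical operations are carried out by capacities. The discounts are renewed exponentially often by a counter, which can advance only when a local search algorithm makes progress.

Next we let the capacities grow with the number $n$ of agents. Under the ordinary function, the factor $n^{1-\eps}$ is PLS-complete, but the dynamics converge in polynomial time for the factor $\max\{2,\eps n\}$ (Theorem~\ref{thm:ordinary}). Under the generalized scheme of~\cite{HHO}, even the factor $n-n^{\eps}$ is PLS-complete, on general directed graphs with three pairs (Theorem~\ref{thm:general}). So overhead changes the complexity of the game, as well as its price of stability.

Finally, we consider symmetric games, which have a single source-sink pair. For $\rho<1/g(C)$, there are initial profiles from which every route to a $\rho$-equilibrium takes $2^{\Omega(n/C)}$ steps, and finding a reachable $\rho$-equilibrium is PSPACE-hard (Theorem~\ref{thm:dynamics}). A designer can nevertheless do better than the agents. Under the ordinary function with $C\ge3$, we compute in polynomial time a $\rho$-equilibrium with $\rho<C$ and $\rho=O(C/\log C)$ (Theorem~\ref{thm:algorithm}). Hence the two pairs in Theorem~\ref{thm:main} cannot in general be reduced to one, unless PLS is tractable.

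\subsection{Related work}

Anshelevich et al.~\cite{ADKTWR} introduced fair cost sharing in uncapacitated networks, and used a binary counter to show that best-response sequences can be exponentially long. For the capacitated games, the efficiency of Nash equilibria is studied in~\cite{FR,ER,HHO} and that of strong equilibria in~\cite{FG}. Feldman and Ron~\cite{FR} show that exact best-response dynamics can take a superlinear number of steps. Erlebach and Radoja~\cite{ER} show that this number is not bounded by any function of $n$.

The closest complexity results concern uncapacitated games. Syrgkanis~\cite{Syr} proves that exact equilibria are PLS-complete on directed graphs, and Bil\`o et al.~\cite{BFMM} extend this to undirected graphs. The latter paper also gives algorithms for approximate equilibria of monotone congestion games with polynomially decreasing costs. We are not aware of earlier work on computing approximate equilibria in the capacitated model.

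More is known when costs increase with congestion. Exact equilibria of symmetric network games can then be found by a minimum-cost flow~\cite{FPT}, and approximate dynamics converge quickly in symmetric games with bounded jumps~\cite{CS}. Skopalik and V\"ocking~\cite{SV} prove PLS-completeness for every approximation factor when the cost functions may be arbitrarily steep. Caragiannis et al.~\cite{CFGS} achieve the factor $2+\eps$ for linear costs.

We borrow several ideas. Agents that act as gates, lock one another, and have widely separated cost scales appear in~\cite{SV}. The crossing of two commodities goes back to Even, Itai and Shamir~\cite{EIS}, and grid embeddings of congestion games are used by Ackermann, R\"oglin and V\"ocking~\cite{ARV}. Our algorithm for symmetric games treats two adjacent cost scales by different criteria, following~\cite{CFGS}. The step function in Theorem~\ref{thm:general} is the one used in~\cite{HHO} for the lower bound on the price of stability.

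\bigskip

Section~\ref{sec:model} gives the definitions. Section~\ref{sec:fixed} proves the threshold for a fixed sharing rule, and Section~\ref{sec:large} treats unrestricted capacities. Section~\ref{sec:symmetric} is about symmetric games.

\section{Model}\label{sec:model}

\subsection{Capacitated Cost-Sharing Connection Games}

A game consists of a directed graph $G=(V,E)$, a cost $p_e\ge0$ and an integer capacity $c_e$ for each edge, and $n$ agents, each with a source and a sink. We may assume that $1\le c_e\le n$ and that some $p_e$ is positive. The game is \emph{symmetric} if all agents have the same source-sink pair.

A strategy $s_j$ of agent $j$ is a simple path from its source to its sink. For a profile $\s=(s_1,\dots,s_n)$, let $x_e(\s)$ be the number of agents on $e$. The profile is \emph{feasible} if $x_e(\s)\le c_e$ for all $e$. We write
\[
M=|E|,\qquad P=\frac{\sum_{e}p_e}{\min\{p_e\mid p_e>0\}}.
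\]
All numbers are rational and written in binary, so $\log P$ is polynomial in the input size.

\subsection{Cost-Sharing Functions}

In a feasible profile, agent $j$ pays $\cost_j(\s)=\sum_{e\in s_j}f_e(x_e(\s))$. In the \emph{generalized scheme} $\mathcal F^*$ of~\cite{HHO}, each $f_e$ is non-increasing, $f_e(1)=p_e$, and $f_e(x)\ge p_e/x$. Each function is given by a table.

A \emph{sharing rule} is a non-increasing function $g$ with $g(1)=1$ and $g(x)\ge1/x$. A game follows the rule $g$ if $f_e(x)=p_eg(x)$ for all $e$. The ordinary function corresponds to $g(x)=1/x$.

The \emph{discount} of a game is $\lambda=\max\{p_e/f_e(c_e)\mid p_e>0\}$. It is at most $n$ in $\mathcal F^*$. It is at most $1/g(C)$ under the rule $g$ with capacities at most $C$.

\subsection{Approximate Equilibria and the Class PLS}

Let $\rho\ge1$. A \emph{$\rho$-move} changes the path of one agent $j$, and turns a feasible profile $\s$ into a feasible profile $\s'$ with $\rho\cdot\cost_j(\s')<\cost_j(\s)$. A \emph{$\rho$-equilibrium} is a feasible profile with no $\rho$-move. If a formula for $\rho$ gives a value below $1$, we read it as $1$.

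The problem $\rho$-\Nash{} is to find a $\rho$-equilibrium, given a game and a feasible profile. The profile only certifies feasibility, which is NP-complete to decide for two pairs~\cite{EIS}. The output need not be reachable from it.

When one agent changes its path, Rosenthal's potential~\cite{Ros}
\[
\Phi(\s)=\sum_{e\in E}\sum_{x=1}^{x_e(\s)}f_e(x)
\]
changes by the same amount as the cost of that agent. A best response is a shortest path among the edges not filled by the other agents. Since a $1$-equilibrium is a $\rho$-equilibrium, we have the following.

\begin{proposition}\label{prop:pls}
For every $\rho\ge1$, $\rho$-\Nash{} belongs to PLS. A $\rho$-move can be found in polynomial time whenever one exists.
\end{proposition}

We reduce from the PLS-complete problem \LocalOpt{}~\cite{JPY,DP}. Its input is a pair of Boolean circuits $\nu\colon\{0,1\}^\ell\to\{0,1\}^\ell$ and $\val\colon\{0,1\}^\ell\to\{0,\dots,2^m-1\}$. The task is to find a string $\xi$ with $\val(\nu(\xi))\le\val(\xi)$.

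\section{Capacitated Cost-Sharing Connection Games under a Fixed Sharing Rule}\label{sec:fixed}

We begin with the easy side of the threshold. For the hard side, we define an intermediate model, realize it in a network, and then use it to simulate local search.

\subsection{Upper Bound}

\begin{lemma}\label{lem:upper}
In a game with discount $\lambda<\rho$, every sequence of $\rho$-moves has length at most $n(1+\log_{\rho/\lambda}P)$.
\end{lemma}

\begin{proof}
Let $\pi_j=\sum_{e\in s_j}p_e$. This number changes only when $j$ moves, and $\pi_j/\lambda\le\cost_j(\s)\le\pi_j$. Hence a $\rho$-move of $j$ multiplies $\pi_j$ by less than $\lambda/\rho$. The positive values of $\pi_j$ are within a factor $P$ of each other, and an agent with $\pi_j=0$ has no move.
\end{proof}

\subsection{Switching Systems}

A \emph{switching system} $\Sigma$ is a sequence of \emph{units}. Each unit is a \emph{team} or a \emph{single}, is colored red or blue, and has between one and four \emph{positions} of its own. Units interact in two ways.
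\begin{itemize}
\item A position $o$ may have a \emph{sponsor}. This is an earlier team, specified together with a nonempty set $S(o)$ of positions of that team.
\item Two positions of different units may be in \emph{conflict}. The two units must have different colors, and the earlier one must be a single. Any two units have at most one conflict.
\end{itemize}
The size $|\Sigma|$ is the number of units plus the number of conflicts.

A \emph{state} is a set of \emph{occupied} positions. It contains exactly one position of each single, at least one position of each team, and no two positions in conflict. A unit \emph{sits at} $o$ if $o$ is its only occupied position. In a given state, a position $o$ is
\begin{itemize}
\item \emph{cheap} if its sponsor sits at a position in $S(o)$;
\item \emph{dear} if its sponsor sits at a position outside $S(o)$;
\item \emph{free} if it is in conflict with no occupied position.
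\end{itemize}
A position may be neither cheap nor dear. The state is \emph{stable} if no unit has both an occupied dear position and a free cheap position.

The next lemma does not need the inequality $g(x)\ge1/x$. We use this in Section~\ref{sec:large}.

\begin{lemma}\label{lem:embed}
Let $\Sigma$ be a switching system, $C\ge2$, $1=g(1)\ge\dots\ge g(C)>0$, and $1\le\rho<1/g(C)$. There is a game on a DAG with two source-sink pairs, capacities at most $C$ and $f_e(x)=p_eg(x)$, together with a map from its feasible profiles to states of $\Sigma$, with the following properties.
\begin{enumerate}[(a)]
\item The numbers of agents and edges depend only on $\Sigma$ and $C$, and are $O(C|\Sigma|)$.
\item Every state in which each unit sits at some position is the image of a feasible profile.
\item If two feasible profiles differ in one agent, their images differ in at most one unit.
\item The image of every $\rho$-equilibrium is stable.
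\end{enumerate}
The game, the map and the profile in (b) are computable in time polynomial in $|\Sigma|$, $C$ and the bit lengths of $g$ and $\rho$.
\end{lemma}

\begin{proof}
\emph{Step 1: private sponsors.}
A \emph{copy} of a team $T$ is a new team of the opposite color, placed directly after $T$. It has no conflicts. For each position $r$ of $T$, it has a position $r'$ with sponsor $T$ and $S(r')=\{r\}$. If $T$ sits at $r$ in a stable state, then the copy sits at $r'$, because $r'$ is free and cheap and its other positions are dear.

For each sponsored position $o$ of $\Sigma$, replace the sponsor by a new copy of it, or by a new copy of a new copy, whichever has the color opposite to the unit of $o$. Carry $S(o)$ over to the new sponsor. A stable state of the enlarged system restricts to a stable state of $\Sigma$. A state as in (b) extends to the enlarged system. So it suffices to treat the enlarged system, whose size is $O(|\Sigma|)$. Let its units be $u_1,\dots,u_K$, in order.

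A \emph{link} is a conflict or a sponsorship. Two positions take part in a conflict. In the sponsorship of $o$, the position $o$ and the positions in $S(o)$ take part. We have arranged the following.
\begin{quote}
$(*)$ The two units of a link have different colors, and no position takes part in two links with the same other unit.
\end{quote}

\emph{Step 2: the network.}
Let $k_u=C-1$ if $u$ is a team and $k_u=1$ if $u$ is a single. Each color has a source, a sink, and $\sum_u k_u$ agents, where $u$ ranges over the units of that color. Each unit $u$ has nodes $a_u$ and $z_u$. \emph{Terminal edges} of capacity $k_u$ lead from the source of its color to $a_u$, and from $z_u$ to the sink of its color.

Each link has its own nodes $\inn(o)$ and $\out(o)$ for every position $o$ taking part in it. Let $v$ be the earlier unit of the link, $u$ the later one, and $o$ the position of $u$ that takes part. For each position $r$ of $v$ that takes part, we add a \emph{comb}. It consists of the \emph{trunk}
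\[
\inn(r)\to\alpha_1\to\beta_1\to\alpha_2\to\beta_2\to\dots\to\alpha_{k_u}\to\beta_{k_u}\to\out(r)
\]
through new nodes $\alpha_h,\beta_h$, and of the edges $\inn(o)\to\alpha_h$ and $\beta_h\to\out(o)$ of capacity $1$, for $1\le h\le k_u$. We call $\alpha_h\to\beta_h$ a \emph{shared edge}, $\beta_h\to\alpha_{h+1}$ a \emph{bridge}, and the path $\inn(o)\to\alpha_h\to\beta_h\to\out(o)$ a \emph{lane}. Shared edges have capacity $C$ in a sponsorship and capacity $1$ in a conflict. The other trunk edges have capacity $k_v$.

For each position $o$ of a unit $u$, list the links of $o$ in the order of their other units. Add \emph{track edges} of capacity $k_u$ from $a_u$ to the first node $\inn(o)$, from each $\out(o)$ to the next $\inn(o)$, and from the last $\out(o)$ to $z_u$. If $o$ has no links, add one track edge $a_u\to z_u$. This is the \emph{track} of $o$.

Put $\lambda=1/g(C)$, let $B$ be the least integer greater than $\lambda M/(1/\rho-1/\lambda)$, and let $W_{u_i}=B^{2(K-i)}$. Then
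\begin{equation}\label{eq:B}
\frac{B}{\lambda}>\rho M\qquad\text{and}\qquad \frac1\lambda+\frac MB<\frac1\rho .
\end{equation}
In a comb whose later unit is $u$, every bridge costs $BW_u$. If the comb belongs to a sponsorship, every shared edge costs $W_u$. All other edges cost $0$. Note that every edge on a trunk of a unit $v$ costs at most $W_v/B$. Property (a) is clear.

\emph{Step 3: agents follow tracks.}
Label all nodes of a link between a red $u_i$ and a blue $u_j$ with $(i,j)$. Label $a_{u_i}$ and $z_{u_i}$ with $(i,0)$ and $(i,K+1)$ if $u_i$ is red, and with $(0,i)$ and $(K+1,i)$ if it is blue. By $(*)$, a red track edge preserves the first coordinate and strictly increases the second. A blue track edge does the reverse. Each link is acyclic, so the graph is a DAG.

In a feasible profile, all terminal edges are full. A red agent that starts through $a_{u_i}$ ends through some $z_{u_{i'}}$ with $i'\ge i$. The sums of $i$ and of $i'$ over all red agents are equal, so always $i'=i$. We call this agent an agent of $u_i$. It uses no blue track edge, so it leaves each link through an out-node of its own unit. If it enters a link as an agent of the earlier unit, it must therefore traverse one whole trunk. Hence it follows a single track from beginning to end. The same holds for blue agents.

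Map the profile to the set of positions whose tracks are used. In a conflict, an agent of the earlier unit uses all shared edges, and an agent of the later unit uses at least one. These edges have capacity $1$, so the two positions are not both occupied. Thus the image is a state.

For (b), send all agents of each unit along the track of its position, using distinct lanes in every link where it is the later unit. For (c), note that an agent that changes its path alone must keep its terminal edges, and hence its unit.

\emph{Step 4: nobody changes lanes.}
Fix a $\rho$-equilibrium. Say that an agent \emph{rides} a bridge if it uses the bridge and belongs to the later unit of that comb. Suppose that some bridge is ridden.

If a bridge of a sponsorship is ridden, take the first ridden bridge $\beta_h\to\alpha_{h+1}$ of its comb, and an agent $j$ that rides it. Every agent of the later unit that visits $\beta_h$ entered the comb by lane $h$. Hence $j$ is the only such agent, and the last edge of lane $h$ is unused. If no bridge of a sponsorship is ridden, let $j$ be any rider.

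In a conflict where $j$ rides, the last edge of the lane by which $j$ enters is also unused, because the shared edge of that lane has capacity $1$. Let $u$ be the unit of $j$. The track of $j$ contains at most one sponsorship in which $u$ is the later unit. So $j$ can stop riding altogether, by leaving each comb through the lane by which it enters. This reduces its cost from at least $BW_u/\lambda$ to at most $MW_u$. By~\eqref{eq:B} this is a $\rho$-move, a contradiction. Thus each agent uses exactly one lane in each link of its track where its unit is the later one.

\emph{Step 5: stability.}
Suppose that a unit $u$ has an occupied dear position $o$ and a free cheap position $o'$. Let $j$ be an agent on the track of $o$. The sponsor of $o$ uses no trunk of that sponsorship. So $j$ is alone on its shared edge and pays at least $W_u$.

At most $k_u-1$ agents use the track of $o'$, so its track edges have room for $j$. We check that its links have room too.
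\begin{itemize}
\item In a conflict, the other position is unoccupied. If $u$ is the earlier unit, it is a single and the trunk is empty. If $u$ is the later unit, some lane is empty.
\item In a sponsorship where $u$ is the sponsor, each shared edge of the trunk carries at most $k_u-1$ agents of $u$ and one other agent, so at most $C-1$ agents. By Step 4, the other trunk edges carry only agents of $u$.
\item In the sponsorship of $o'$, all $C-1$ agents of the sponsor use the same trunk. Some lane of that comb carries no agent of $u$. Agent $j$ can take it and pay $W_ug(C)=W_u/\lambda$.
\end{itemize}
The new path costs at most $W_u/\lambda+MW_u/B$, which is less than $W_u/\rho$ by~\eqref{eq:B}. This contradiction proves (d).
\end{proof}

\subsection{A Switching System for Local Search}\label{subsec:system}

Fix an instance $(\nu,\val)$ of \LocalOpt. A \emph{record} is a bit string $w=(\xi,\tau)$, where $\xi\in\{0,1\}^\ell$ and the \emph{time} $\tau$ is an $(m+1)$-bit number. It is \emph{valid} if $\tau\le\val(\xi)$, in which case $\tau<2^m$. Its \emph{successor} is $w^+=(\nu(\xi),(\tau+1)\bmod 2^{m+1})$. If $w$ is valid and $w^+$ is not, then
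\begin{equation}\label{eq:solution}
\val(\nu(\xi))\le\tau\le\val(\xi),
\end{equation}
so $\xi$ is a solution. We build a system in which every state stores a valid record. The state can be stable only if the successor of this record is invalid.

\subsubsection{The counter}

The \emph{counter teams} are $X_{m+1},Y_{m+1},X_m,Y_m,\dots,X_1,Y_1,X_0$, in this order. Each has the position set $\mathbb Z_4$. Their intended positions at time $\tau$ are
\[
\sigma_{X_i}(\tau)=\Bigl\lfloor \frac{\tau}{2^i}\Bigr\rfloor\bmod4,\qquad
\sigma_{Y_i}(\tau)=\Bigl\lfloor \frac{\tau}{2^i}-\frac12\Bigr\rfloor\bmod4 .
\]
The positions of $X_{m+1}$ have no sponsor. For $1\le i\le m+1$ and $a\in\{0,1\}$:
\begin{itemize}
\item position $r$ of $Y_i$ has sponsor $X_i$, with the set $\{r\}$;
\item position $2a$ of $X_{i-1}$ has sponsor $Y_i$, with the set of positions congruent to $a-1$ modulo $2$;
\item position $2a+1$ of $X_{i-1}$ has sponsor $X_i$, with the set of positions congruent to $a$ modulo $2$.
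\end{itemize}
Thus $Y_i$ repeats each step of $X_i$ after a delay, and each of these two steps drives one step of $X_{i-1}$.

\begin{lemma}\label{lem:counter}
Let $0\le\tau<2^m$, and let $U$ be a counter team with $\sigma_U(\tau+1)\ne\sigma_U(\tau)$. If every earlier counter team $U'$ sits at $\sigma_{U'}(\tau+1)$, then position $\sigma_U(\tau+1)$ of $U$ is cheap and position $\sigma_U(\tau)$ is dear.
\end{lemma}

\begin{proof}
We have $U\ne X_{m+1}$, since $\tau+1\le2^m$. Positions are read modulo $4$. If $U=Y_i$, then $\tau+1=(a+\frac12)2^i$ for an integer $a$. The team goes from $a-1$ to $a$, and $X_i$ sits at $a$, as required.

Let $U=X_{i-1}$. If $\tau+1=2a\cdot2^{i-1}$, then $X_i$ sits at $a$ and $Y_i$ at $a-1$. So $2a$ is cheap and $2a-1=2(a-1)+1$ is dear. If $\tau+1=(2a+1)2^{i-1}$, then both $X_i$ and $Y_i$ sit at $a$. So $2a+1$ is cheap and $2a$ is dear.
\end{proof}

After $X_0$ we place one more team $R$ with the position set $\mathbb Z_4$. Its position $b$ has sponsor $X_0$, with the set $\{b\}$.

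Every position $o$ of every team has a \emph{door}. This is a single with the positions \emph{open} and \emph{shut}, where shut conflicts with $o$. The doors of a team are placed directly before that team. If $o$ has a sponsor, then both positions of its door have the same sponsor, with the set $S(o)$ for open and the complement of $S(o)$ for shut. Otherwise they have no sponsor. Team positions and shut positions will receive no further conflicts. Hence the following hold in a stable state.
\begin{enumerate}
\item[(D1)] If $o$ is dear and unoccupied, then its door is shut.
\item[(D2)] If $o$ is cheap and the open position of its door is free, then its door is open, and so $o$ is free.
\end{enumerate}

\subsubsection{The blocks}

The remaining units are singles called \emph{gates}. They come after $R$ and form four \emph{blocks}, indexed by $b\in\mathbb Z_4$. A gate has a position \emph{off} and one or two \emph{on-positions}. All these positions have sponsor $R$. In block $b$, the set is $\{b-1\}$ for on-positions and $\mathbb Z_4\setminus\{b-1\}$ for off. There are four kinds of gates.
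\begin{itemize}
\item For each bit index $h$ of a record, a block has two \emph{input gates} $(h,0)$ and $(h,1)$. Each has one on-position, and these two positions conflict. The block \emph{spells} $w$ if all gates $(h,w_h)$ are on.
\item An \emph{AND gate} has one on-position, which conflicts with the off position of each of its inputs.
\item An \emph{OR gate} has two inputs and two on-positions. The first on-position conflicts with the off position of the first input, and likewise for the second.
\item A \emph{lock} is an AND gate with one input, whose on-position also conflicts with one position outside the block, called its \emph{target}.
\end{itemize}
The inputs of a gate are distinct, and are earlier gates of the same block. So a block is a monotone circuit. In every state, a gate that is on evaluates to true when the input gates that are on are set to true and the others to false.

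The targets of block $b$ are the open positions of the doors of the counter teams, and the on-positions of the input gates of block $b+1$. A record $w=(\xi,\tau)$ \emph{forbids}
\begin{itemize}
\item the open position of the door of position $r$ of a counter team $U$, if $r\notin\{\sigma_U(\tau),\sigma_U(\tau+1)\}$;
\item the on-position of input gate $(h,a)$ of block $b+1$, if $a\ne(w^+)_h$.
\end{itemize}
By De Morgan's laws, a Boolean circuit in the bits of $w$ can be turned into a monotone circuit on the input gates, with a constant-factor increase in size. We give block $b$ such circuits, which compute the following when the block spells $w$: a gate $\mathit{Ok}$ for ``$w$ is valid and $\tau\equiv b\pmod4$'', and for each target $o$, gates $F_o$ and $\bar F_o$ for ``$w$ forbids $o$'' and its negation. We add a lock $L_o$ with input $F_o$ and target $o$. The last gate of the block is the \emph{output gate}
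\[
\mathit{Ok}\ \wedge\ \bigwedge_h\bigl((h,0)\vee(h,1)\bigr)\ \wedge\ \bigwedge_o\bigl(\bar F_o\vee L_o\bigr).
\]
Its off position conflicts with the open position of the door of position $b$ of $R$. We call block $b$ \emph{live} if this door is open.

It remains to choose colors. Teams, output gates and input gates $(h,0)$ are red. Doors and input gates $(h,1)$ are blue. A lock has the color opposite to the unit of its target, and the other gates are red. Whenever a gate has the same color as one of its inputs, insert a one-input AND gate of the other color between them.

This defines a switching system $\Sigma$, constructible in polynomial time. Each $\sigma_U(\tau)$ depends on at most three bits of $\tau$. Hence $|\Sigma|$ is linear in $\ell+m$ plus the sizes of $\nu$ and $\val$.

For any string $\xi_0$, the system has the following \emph{initial state}. Each counter team $U$ sits at $\sigma_U(0)$, the team $R$ sits at $0$, and exactly the doors of occupied positions are open. Block $0$ spells the valid record $(\xi_0,0)$, and exactly its true gates are on, each OR gate using a true input. All other gates are off. No forbidden target is occupied and the output gate of block $0$ is on, so this is a state.

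\begin{lemma}\label{lem:live}
In every state of $\Sigma$, the following hold.
\begin{enumerate}[(a)]
\item A live block $b$ spells a valid record $w=(\xi,\tau)$ with $\tau\equiv b\pmod 4$. Its lock $L_o$ is on if and only if $w$ forbids $o$.
\item In this case, each counter team $U$ occupies only positions in $\{\sigma_U(\tau),\sigma_U(\tau+1)\}$, and every input gate of block $b+1$ that is on has the form $(h,(w^+)_h)$.
\item Either exactly one block is live, or exactly two consecutive blocks are live and they spell a record and its successor.
\end{enumerate}
\end{lemma}

\begin{proof}
The output gate of a live block is on. So exactly one of $(h,0)$ and $(h,1)$ is on for each $h$, and the block spells a record $w$. Since $\mathit{Ok}$ is on, $w$ is valid and $\tau\equiv b$. If $w$ forbids $o$, then $\bar F_o$ is off, so $L_o$ is on. Otherwise $F_o$ is off, so $L_o$ is off. This proves (a). Part (b) follows because forbidden targets are unoccupied and the door of an occupied position is open.

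Some position of $R$ is occupied, so some block is live. If block $b$ is live, then $X_0$ occupies only positions in $\{b,b+1\}$. Hence blocks $b$ and $b+2$ are not both live. Together with (b), this proves (c).
\end{proof}

\subsubsection{Stable states}

\begin{lemma}\label{lem:stable}
In a stable state of $\Sigma$, exactly one block is live, and the successor of its record is invalid.
\end{lemma}

\begin{proof}
Suppose that blocks $b-1$ and $b$ are both live. By Lemma~\ref{lem:live}(b), $X_0$ sits at $b$. Position $b$ of $R$ is then cheap and free, and position $b-1$ is dear. By stability, $b-1$ is unoccupied. By (D1), its door is shut, a contradiction. So exactly one block $b$ is live, and $R$ sits at $b$. Let $w=(\xi,\tau)$ be its record.

\emph{All gates of blocks $b+2$ and $b+3$ are off.}
In these blocks, off positions are cheap and on-positions are dear. If some gate of such a block is on, take the last one. Its off position conflicts only with on-positions of later gates of the block or, for the output gate, with the open position of a door that is shut. So it is free, contradicting stability.

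\emph{Each counter team $U$ sits at $\sigma_U(\tau+1)$, and the doors of its other positions are shut.}
By Lemma~\ref{lem:live}(b) and monotonicity, a lock of block $b+1$ can be on only if $w^+$ forbids its target. Neither $w$ nor $w^+$ forbids opening the door of $\sigma_U(\tau+1)$. Hence the open position of this door is free. The doors of positions outside $\{\sigma_U(\tau),\sigma_U(\tau+1)\}$ are shut by Lemma~\ref{lem:live}(a).

We now use induction along the order of the counter teams. If $\sigma_U(\tau)=\sigma_U(\tau+1)$, nothing remains to be shown. Otherwise, Lemma~\ref{lem:counter} says that $\sigma_U(\tau+1)$ is cheap and $\sigma_U(\tau)$ is dear. The former is free by (D2). So the latter is unoccupied by stability, and its door is shut by (D1).

\emph{The record $w^+$ is invalid.}
In block $b+1$, on-positions are cheap and off positions are dear. So a gate of this block is on whenever one of its on-positions is free. The on-position of input gate $(h,(w^+)_h)$ conflicts only with the opposite input gate and with one lock of block $b$. Both are off by Lemma~\ref{lem:live}. Hence block $b+1$ spells $w^+$.

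Every target of block $b+1$ that $w^+$ forbids is unoccupied, by the two preceding claims. By induction along the circuit, every gate of block $b+1$ that evaluates to true is therefore on, including the locks. If $w^+$ were valid, the output gate would be on, and the open position of the door of position $b+1$ of $R$ would be free. Position $b+1$ of $R$ is cheap, because $X_0$ sits at $\sigma_{X_0}(\tau+1)=b+1$. By (D2), block $b+1$ would be live, a contradiction.
\end{proof}

\subsection{The Threshold}

Combining the lemmas gives the main result.

\begin{theorem}\label{thm:main}
Fix a sharing rule $g$, an integer $C\ge2$ and a rational $\rho\ge1$. Consider games that follow $g$ and have capacities at most $C$.
\begin{enumerate}[(i)]
\item If $\rho>1/g(C)$, then every sequence of $\rho$-moves has polynomial length, and $\rho$-\Nash{} is solvable in polynomial time.
\item If $\rho<1/g(C)$, then $\rho$-\Nash{} is PLS-complete, even on DAGs with two source-sink pairs.
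\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) and membership in PLS follow from Lemma~\ref{lem:upper} and Proposition~\ref{prop:pls}. For hardness, take an instance of \LocalOpt, build the system $\Sigma$ of Section~\ref{subsec:system}, and apply Lemma~\ref{lem:embed}. An initial state yields a feasible profile by Lemma~\ref{lem:embed}(b). Any $\rho$-equilibrium maps to a stable state. By Lemmas~\ref{lem:live} and~\ref{lem:stable}, its live block spells a valid record whose successor is invalid. By~\eqref{eq:solution}, this record contains a solution.
\end{proof}

A natural model of overhead lets every user pay a fraction $\theta$ of the edge cost in full and share the rest. In this model, the boundary case is settled as well.

\begin{corollary}\label{cor:overhead}
Fix rationals $0<\theta<1$ and $\rho\ge1$, and let $g(x)=\theta+(1-\theta)/x$. For games that follow $g$, with arbitrary capacities, $\rho$-\Nash{} is PLS-complete if $\rho<1/\theta$, and is solvable in polynomial time if $\rho\ge1/\theta$.
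\end{corollary}

\begin{proof}
If $\rho<1/\theta$, then $\rho<1/g(C)$ for some constant $C$. If $\rho\ge1/\theta$, then $\rho/\lambda\ge g(n)/\theta\ge1+(1-\theta)/n$, and the bound of Lemma~\ref{lem:upper} is polynomial.
\end{proof}

\section{Capacitated Cost-Sharing Connection Games under Unrestricted Capacities}\label{sec:large}

We now measure the approximation factor in terms of $n$. Here the ordinary function and the generalized scheme behave differently.

\subsection{Ordinary Cost-Sharing Function}

Under the ordinary function, a large change in a share requires many agents to move. This speeds up convergence even when $\rho$ is below the discount.

\begin{lemma}\label{lem:ordinary}
If $f_e(x)=p_e/x$ for all $e$ and $\rho\ge2$, then every sequence of $\rho$-moves has length at most $(2n\log_2(2P))^{O(\lceil n/\rho\rceil)}$.
\end{lemma}

\begin{proof}
Let $q=\lfloor\rho/2\rfloor$. Let $L(a)$ be the greatest length of a sequence of $\rho$-moves in which at most $a$ distinct agents move, with $L(a)=0$ for $a\le0$. Consider such a sequence, and let $A$ be the set of agents that move. Let $y_e$ be the number of agents outside $A$ on $e$. For $j\in A$ and $J\subseteq A$, define in the current profile $\s$
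\[
\pi_j=\sum_{e\in s_j}\frac{p_e}{y_e+1},\qquad \Phi_J=\Phi(\s_{-J})-\Phi(\s_{-A}),
\]
where $\s_{-J}$ is $\s$ with the agents of $J$ deleted. Then $\Phi_A=0$, and
\begin{equation}\label{eq:add}
\Phi_{J\setminus\{j\}}\le\Phi_J+\pi_j\qquad\text{for } j\in J .
\end{equation}

Let $|J|<q$. A move of an agent in $J$ does not change $\Phi_J$. Deleting $J$ multiplies each share of another agent by a factor between $1$ and $q$. So if $j\notin J$ makes a $\rho$-move from cost $c$, then $\Phi_J$ drops by at least $c-qc/\rho\ge c/2\ge\pi_j/(2n)$, where $\pi_j$ is taken before the move. In particular, the numbers
\[
\phi_h=\min\{\Phi_J\mid J\subseteq A,\ |J|=h\},\qquad 0\le h<\min\{q,|A|\},
\]
never increase.

Cut the sequence into segments. At the start of a segment, mark the $\min\{q,|A|\}$ agents of $A$ with the largest $\pi_j$. The first move of a marked agent \emph{closes} the segment. The last segment may be unclosed. Each segment has at most $L(a-q)$ moves other than its closing move.

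Suppose that $j$ closes a segment, and that it was ranked $(h+1)$st at the start of the segment. At that time $\phi_h\le(n-h)\pi_j$ by~\eqref{eq:add}. This still holds just before the closing move, because $\pi_j$ has not changed. At this moment, let $h'\le h$ be the largest index for which some set attaining $\phi_{h'}$ omits $j$. The index $0$ has this property. For $h'<i\le h$, a set attaining $\phi_i$ contains $j$, so $\phi_{i-1}\le\phi_i+\pi_j$ by~\eqref{eq:add}. Hence $\phi_{h'}\le n\pi_j$. The closing move lowers $\phi_{h'}$ by at least $\pi_j/(2n)>0$, and so multiplies it by at most $1-1/(2n^2)$.

The positive values of each $\phi_h$ are within a factor $n^2P$ of each other. So there are at most $Q=n(1+2n^2\ln(n^2P))$ closing moves. Thus $L(a)+1\le(Q+1)(L(a-q)+1)$, which gives $L(n)<(Q+1)^{\lceil n/q\rceil}$.
\end{proof}

\begin{theorem}\label{thm:ordinary}
Fix a rational $0<\eps<1$, and consider games with the ordinary function. For $\rho=\max\{2,\eps n\}$, $\rho$-\Nash{} is solvable in polynomial time. For $\rho=n^{1-\eps}$, it is PLS-complete, even on DAGs with two source-sink pairs.
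\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:ordinary}. For the second, use the reduction of Theorem~\ref{thm:main} with $C=k+1$ and approximation factor $k$. The game has $n\le Ak$ agents, for an integer $A=O(|\Sigma|)$ that does not depend on $k$. Take $k=A^{\lceil1/\eps\rceil}$. The reduction runs in polynomial time, and $n^{1-\eps}\le k^{(1+\eps)(1-\eps)}\le k$. So every $n^{1-\eps}$-equilibrium is a $k$-equilibrium.
\end{proof}

\subsection{Generalized Cost-Sharing Functions}

With overhead, the whole discount can depend on the last agent to arrive.

\begin{theorem}\label{thm:general}
Fix a rational $0<\eps<1$, and consider games in $\mathcal F^*$. For $\rho=n+1$, $\rho$-\Nash{} is solvable in polynomial time. For $\rho=n-n^{\eps}$, it is PLS-complete, even with three source-sink pairs.
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:upper} and $\lambda\le n$.

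For the second, apply Lemma~\ref{lem:embed} to the system of Section~\ref{subsec:system}, with $C=2$, $g(2)=1/D$ and approximation factor $D-1$. The number $n_0\ge3$ of agents does not depend on $D$, so we may take $D=n_0^{\lceil1/\eps\rceil}$. As before, every $(D-1)$-equilibrium yields a solution of \LocalOpt. This game is not in $\mathcal F^*$, so we modify it.

Since $C=2$, there are no bridges. The edges of positive cost are the shared edges of sponsorships, say $e_i=(\alpha_i,\beta_i)$ for $1\le i\le h$. Each $e_i$ is the only edge leaving $\alpha_i$ and the only edge entering $\beta_i$. Choose a topological order in which every $\beta_i$ directly follows $\alpha_i$, and number the edges in this order. Add $D-2$ agents with a new source $s'$ and a new sink $t'$. Add the edges
\[
s'\to\alpha_h,\qquad \beta_i\to\alpha_{i-1}\quad(2\le i\le h),\qquad \beta_1\to t',
\]
each with cost $0$ and capacity $D-2$. Give $e_i$ the capacity $D$, and set $f_{e_i}(x)=p_{e_i}$ for $x<D$ and $f_{e_i}(D)=p_{e_i}/D$. The new game is in $\mathcal F^*$.

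An $s'$-$t'$ path must cross the cut just after $\beta_{i-1}$ in the topological order backwards, and $\beta_i\to\alpha_{i-1}$ is the only edge that does so. Hence the only simple $s'$-$t'$ path consists of the new edges and $e_h,\dots,e_1$. The new agents fill the new edges and put a load of $D-2$ on every $e_i$. On $e_i$, one old agent now pays $p_{e_i}$, two old agents pay $p_{e_i}/D$ each, and a third does not fit. So the old agents play exactly the old game.

Finally, $n=n_0+D-2\ge D$ gives $n^\eps\ge n_0$, and therefore $n-n^\eps<D-1$.
\end{proof}

\section{Symmetric Games}\label{sec:symmetric}

For a single source-sink pair, we must distinguish what the agents can reach from what a designer can compute.

\subsection{Improvement Dynamics}

For fixed $\rho>1/g(C)$, the dynamics converge in polynomial time by Lemma~\ref{lem:upper}. Symmetry does not lower this threshold.

\begin{theorem}\label{thm:dynamics}
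Fix a sharing rule $g$, an integer $C\ge2$ and a rational $1\le\rho<1/g(C)$. Consider symmetric games on DAGs that follow $g$ and have capacities at most $C$.
\begin{enumerate}[(i)]
\item For every $m$, there is such a game with $O(Cm)$ agents and edges, and a feasible profile of it, from which every sequence of feasible single-agent changes that ends in a $\rho$-equilibrium has length at least $2^m-1$.
\item Given such a game and a feasible profile, it is PSPACE-hard to find a $\rho$-equilibrium that is reachable from the profile by $\rho$-moves.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the game in the proof of Theorem~\ref{thm:main}, with a profile for the initial state with record $(\xi_0,0)$. Identify the two sources, and identify the two sinks. All terminal edges are full, so an agent that changes its path keeps its first and last edges. Hence every reachable profile is a feasible profile of the original game, and every reachable $\rho$-equilibrium is a $\rho$-equilibrium of the original game.

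Two consecutive states differ in at most one unit. They have a common live block: if the changed unit is not a door of $R$, the live blocks are the same, and if it is, then the door of an occupied position of $R$ is open in both states. The common block spells the same record in both states, because changing a bit requires changing two input gates.

For a valid record $w$, let $\mathrm{end}(w)$ be the first record among $w,w^+,w^{++},\dots$ whose successor is invalid. By Lemma~\ref{lem:live}(c) and the preceding paragraph, all records of live blocks along the sequence have the same end. Moreover, the largest time of a live record grows by at most one per step. By Lemma~\ref{lem:stable}, the live record of a reachable $\rho$-equilibrium is $\mathrm{end}(\xi_0,0)$.

For (i), read $\xi$ as an $m$-bit number, and let $\xi_0=0$, $\val(\xi)=\xi$ and $\nu(\xi)=\min\{\xi+1,2^m-1\}$. Then $|\Sigma|=O(m)$, and $\mathrm{end}(\xi_0,0)$ has time $2^m-1$.

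For (ii), take a deterministic polynomial-space machine that halts within $2^m-1$ steps on a given input. Let $\xi$ consist of a configuration and an $m$-bit counter, and let $\val$ return the counter. Let $\nu$ perform one step of the machine unless it has halted, and increment the counter unless it equals $2^m-1$. If $\xi_0$ is the initial configuration with counter $0$, then $\mathrm{end}(\xi_0,0)$ contains the halting configuration.
\end{proof}

For the ordinary function, the choice $C=\lceil\rho\rceil+1$ gives games that need $2^{\Omega(n/\rho)}$ moves and have $\log P$ polynomial in $n$. So the exponent in Lemma~\ref{lem:ordinary} is optimal up to a factor $O(\log n)$.

\subsection{An Algorithm below the Threshold}

Let $\mu_e(a,b)$ be the mean of $f_e(a),\dots,f_e(b)$. Put $\psi_e(0)=p_e$ and $\psi_e(x)=\mu_e(1,x)$ for $x\ge1$, and define
\[
\kappa=\max_{e:\,p_e>0}\ \max_{0\le x<c_e}\ \frac{\psi_e(x)}{\mu_e(x+1,c_e)} .
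\]
Then $1\le\kappa\le\lambda$. The function $\psi_e$ is non-increasing, and for $1\le x\le c_e$,
\begin{equation}\label{eq:psi}
f_e(x)\le\psi_e(x)\le\psi_e(x-1)\le\kappa f_e(x).
\end{equation}
For loads $x,z\in\{0,\dots,c_e\}$, let
\[
\gamma_e(x,z)=\begin{cases}\kappa f_e(x+1)(z-x)& (z>x),\\ 0&(z=x),\\ f_e(x)(z-x)&(z<x).\end{cases}
\]
By~\eqref{eq:psi}, $f_e(x)\le\kappa f_e(x+1)$, so $\gamma_e(x,z)$ is convex in $z$. We use two modifications of Rosenthal's potential:
\[
\Psi_e(z)=\sum_{j=1}^z\psi_e(j),\qquad
\Theta_e^x(z)=\sum_{j=1}^{\min\{x,z\}}f_e(j)+\kappa\sum_{j=x+1}^{z}f_e(j).
\]

\begin{lemma}\label{lem:weights}
For all loads $x,y,z\in\{0,\dots,c_e\}$:
\begin{enumerate}[(a)]
\item $\Psi_e(z)-\Psi_e(y)\le\gamma_e(y,z)$ and $\Theta^x_e(z)-\Theta^x_e(y)\le\gamma_e(y,z)$;
\item $\Psi_e(z)-\Psi_e(x)\le\psi_e(x)(z-x)\le\Theta^x_e(z)-\Theta^x_e(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
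The $j$th increment of both $\Psi_e$ and $\Theta_e^x$ lies between $f_e(j)$ and $\kappa f_e(j)$. Since $f_e$ is non-increasing, this gives (a). The first inequality of (b) holds because $\psi_e$ is non-increasing. For the second, if $z>x$, the mean increment of $\Theta^x_e$ between $x$ and $z$ is $\kappa\mu_e(x+1,z)\ge\kappa\mu_e(x+1,c_e)\ge\psi_e(x)$. If $z<x$, it is $\mu_e(z+1,x)\le\psi_e(x)$.
\end{proof}

Let $H_x=1+1/2+\dots+1/x$.

\begin{theorem}\label{thm:algorithm}
For a feasible symmetric game in $\mathcal F^*$ and $0<\eps\le1$, a $(1+\eps)\kappa$-equilibrium can be computed in time polynomial in the input size and $1/\eps$. For the ordinary function with capacities at most $C$, where $C\ge3$, we have
\[
\kappa\le\kappa_C:=\max_{1\le x<C}\frac{H_x\,(C-x)}{x\,(H_C-H_x)}<C,\qquad\text{and}\qquad \kappa_C=O(C/\log C).
\]
\end{theorem}

\begin{proof}
A \emph{flow} means an integral source-sink flow of value $n$ that respects the capacities. Let $B=\lceil6n^2M/\eps\rceil$ and $T_i=B^{1-i}\max_ep_e$, and let $E_i=\{e\mid T_{i+1}<p_e\le T_i\}$ for $i\ge0$. Then $E_0$ is empty. Let $E_r$ be the last nonempty class. The index $r$ is polynomially bounded.

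Start with any flow and run phases $i=0,1,\dots,r+1$. In phase $i$, with current flow $x$, minimize
\[
\Gamma_i(x,z)=\sum_{e\in E_i}\gamma_e(x_e,z_e)+\sum_{e\in E_{i+1}}\psi_e(x_e)(z_e-x_e)
\]
over all flows $z$ that agree with $x$ on $E_1\cup\dots\cup E_{i-1}$. This is a minimum-cost flow problem with convex piecewise linear costs. If the minimum is less than $-T_{i+2}$, replace $x$ by a minimizer and repeat. Otherwise, the phase ends.

By Lemma~\ref{lem:weights}, each replacement lowers $\sum_{e\in E_i\cup E_{i+1}}\Psi_e(x_e)$ by more than $T_{i+2}$. This sum lies between $0$ and $nMT_i$. So a phase makes at most $nMB^2$ replacements, and the algorithm runs in polynomial time.

Let $y$ be the final flow. Let $z$ be any flow with $|z_e-y_e|\le1$ on all edges of positive cost, and put
\[
A^-=\sum_{e:\,z_e<y_e}f_e(y_e),\qquad A^+=\sum_{e:\,z_e>y_e}f_e(y_e+1).
\]
We claim that $A^-\le(1+\eps)\kappa A^+$. Suppose not. Let $E_i$ be the first class on which $z$ and $y$ differ. Since $A^->A^+$ and $f_e(\cdot)\ge p_e/n$, we have $A^-\ge T_{i+1}/n$. Hence
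\[
\kappa A^+-A^-<-\frac{\eps}{2}A^-\le-3nMT_{i+2}.
\]
Let $x$ be the flow at the end of phase $i$. It agrees with $y$ on $E_1\cup\dots\cup E_i$, so $z$ was a candidate in the last minimization of that phase.

Write $\Theta_e=\Theta_e^{x_e}$. By Lemma~\ref{lem:weights}, the sum of the $\Theta_e$ over $E_{i+1}$ and the $\Psi_e$ over $E_{i+2}$ does not increase during phase $i+1$. The loads on $E_{i+1}$ are final after that phase. Therefore
\[
\sum_{e\in E_{i+1}}\bigl(\Theta_e(y_e)-\Theta_e(x_e)\bigr)\le nMT_{i+2}.
\]
Using Lemma~\ref{lem:weights}(b) and then (a), we obtain
\begin{align*}
\Gamma_i(x,z)&\le\sum_{e\in E_i}\gamma_e(y_e,z_e)+\sum_{e\in E_{i+1}}\bigl(\Theta_e(z_e)-\Theta_e(x_e)\bigr)\\
&\le\sum_{e\in E_i\cup E_{i+1}}\gamma_e(y_e,z_e)+nMT_{i+2}\\
&\le\kappa A^+-A^-+MT_{i+2}+nMT_{i+2}\ <\ -T_{i+2}.
\end{align*}
The third inequality holds because the later classes contribute at most $MT_{i+2}$ to $A^-$. So phase $i$ could not have ended at $x$. This proves the claim.

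Decompose $y$ into $n$ simple paths and some cycles. Removing a cycle gives $A^+=0$, so by the claim every cycle has cost $0$. Assign the paths to the agents. This feasible profile has load $y_e$ on every edge of positive cost. A feasible deviation defines a flow $z$ as above. It changes the cost of the deviating agent from $c+A^-$ to $c+A^+$, where $c\ge0$ is paid on the edges that the agent keeps. By the claim, it is not a $(1+\eps)\kappa$-move.

For the ordinary function, the ratios in the definition of $\kappa$ do not decrease when $c_e$ is raised to $C$, and the ratio at $x=0$ is at most the ratio at $x=1$. So $\kappa\le\kappa_C$. We have $H_x/x\le1$, with equality only for $x=1$, and $(C-x)/(H_C-H_x)\le C$, with equality only for $x=C-1$. Hence $\kappa_C<C$ for $C\ge3$. For large $C$, the ratio is at most $C/(\frac12\ln C-1)$ if $x\le\sqrt C$, and at most $\sqrt C\,H_C$ otherwise.
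\end{proof}

For example, $\kappa_3=12/5$. Take the ordinary function, capacities at most $3$, and $\rho=5/2$. With one source-sink pair, a designer finds a $\rho$-equilibrium in polynomial time, although the agents may need exponentially many steps to reach one. With two pairs, the problem is PLS-complete.

\section{Conclusion}

We located the approximation threshold for equilibria of capacitated asymmetric cost-sharing connection games on directed graphs. For every fixed sharing rule $g$ and capacity bound $C$, it equals the largest discount $1/g(C)$. The same number governs the speed of the improvement dynamics in symmetric games.

Three questions remain open. We have not settled the boundary case $\rho=1/g(C)$ for a fixed $C$. For symmetric games, we do not know the smallest factor that a centralized algorithm can achieve. Finally, our reduction relies on both capacities and edge directions, so it gives no hardness for uncapacitated or undirected games.

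\end{document}
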